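# An extrapolated Douglas–Rachford splitting method with $O(\log^2(1/\epsilon))$ complexity on each fixed semidefinite program

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong proved that, on a semidefinite program with a KKT pair, the Douglas–Rachford (DR) splitting method brings the squared KKT residual below $\epsilon$ in $o(1/\epsilon)$ iterations. We give a variant that needs $O(\log^2(1/\epsilon))$ iterations under the same assumption and stopping criterion. It combines DR steps with coefficients independent of the data and stores four primal–dual points. Its output converges to a KKT pair at the rate $O(e^{-c\sqrt k})$, without strict complementarity, nondegeneracy or Slater's condition. If there is no KKT pair, the residual still approaches its infimum at this rate. The objective values approach the optimal value at this rate whenever the primal and dual values are finite and equal. The constants depend on the instance, the two DR parameters and the starting point. We also give a $3\times3$ program on which, from an open set of starting points, the DR method and all its averaged, anchored and restarted versions with a fixed relaxation parameter below 2 converge at best polynomially.

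**Keywords** Semidefinite programming · Douglas–Rachford splitting method · Extrapolation · Iteration complexity

**Mathematics Subject Classification** 90C22 · 90C06 · 65B05 · 14P10

## 1 Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, and $X\succeq0$ when $X\in S^n$ is positive semidefinite. Given $C,A_1,\dots,A_m\in S^n$ and $b\in R^m$, we consider the semidefinite program (SDP)

$$\text{Minimize }\langle C,X\rangle\quad\text{subject to}\quad\mathcal A(X)=b,\quad X\succeq0,\tag{1}$$

where $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, together with its dual

$$\text{Maximize }b^Ty\quad\text{subject to}\quad C-\mathcal A^*(y)\succeq0.\tag{2}$$

Their optimal values are denoted by $p^*$ and $d^*$. For $\alpha>0$, accuracy is measured by the merit function

$$f(X,y,\alpha):=\|\mathcal A(X)-b\|^2+\big\|X-[X-\alpha(C-\mathcal A^*(y))]_+\big\|_F^2/\alpha^2,\tag{3}$$

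where $[\cdot]_+$ is the projection onto the semidefinite cone. The zeros of $f$ are the KKT pairs.

Dong [1] studied the DR method of Lions and Mercier [2] for this problem. An iteration costs one projection and one linear solve with the fixed matrix $\alpha^{-2}I+\mathcal A\mathcal A^*$. His complexity result [1, Theorem 2] is that

$$f(X^k,y^k,\alpha)=o(1/k)$$

whenever a KKT pair exists. Davis and Yin [3] obtained the same order for general convex problems. Borwein, Li and Tam [4] proved polynomial rates for the iterates under Hölder error bounds, which hold on bounded sets for semialgebraic problems.

Later work accelerated the iteration. If $T$ denotes the DR map, Halpern's scheme [5]

$$z^{k+1}=\frac1{k+2}\,z^0+\frac{k+1}{k+2}\,T(z^k)$$

gives $f=O(1/k^2)$ by a theorem of Lieder [6]. The fast Krasnosel'skiĭ–Mann scheme of Boţ and Nguyen [7] gives $o(1/k^2)$, and Sun et al. [8] carried both rates over to ADMM. Restarts yield further polynomial gains under Hölder growth [9]. Local linear convergence is known under additional conditions such as strict complementarity [10,11], while slow convergence of ADMM on SDPs is studied in [12].

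This leaves the following question. Can DR steps be combined, with coefficients fixed in advance, so as to converge faster than every power of $1/k$ on every SDP with a KKT pair?

We show that they can. Consider the path of Browder [13], defined by

$$z(t)=tz^0+(1-t)T(z(t)),\qquad0<t\le1.\tag{4}$$

It leads to a solution as $t\downarrow0$, but the contraction that defines it deteriorates there. We therefore compute $z(t)$ only for $t$ in a fixed interval away from zero. Since the path is analytic in a root of $t$, about $\ell$ such points, each with $O(\ell)$ correct digits, determine a point of the path where $t$ is exponentially small in $\ell$. The cost is $O(\ell^2)$ DR steps. The correct root and interval are unknown, but searching for them costs only an instance-dependent constant factor.

The paper makes two contributions. The first is a method with complexity $O(\log^2(1/\epsilon))$ on each fixed SDP with a KKT pair, together with an extension to all other SDPs (Theorem 2). To our knowledge, all earlier bounds for such combinations of DR steps, under this assumption alone, are polynomial in $1/\epsilon$. The second is an example on which no method that forms only convex combinations of DR steps, with a fixed relaxation parameter below 2, has a superpolynomial rate (Theorem 3). In particular, the DR method itself has to be modified to obtain our bound.

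The idea of extrapolating along a path is old. It appears in Fiacco and McCormick [14], and Bach [15] used Richardson extrapolation to improve the polynomial rates of first-order methods. Closest to our approach is the power series endgame of Morgan, Sommese and Wampler [16], which interpolates a homotopy path in a root of its parameter to find a singular endpoint. Endgames and such reparametrizations were applied to the central path of an SDP in [17,18]. Puiseux expansions of discounted fixed points go back to Bewley and Kohlberg [19]. What we add is the combination with anchored DR steps, a schedule that serves all instances, and the resulting complexity bound.

Section 2 collects the tools, Sect. 3 states the method, and Sect. 4 proves its convergence rate. Section 5 contains the lower bound and further comparisons. Section 6 discusses implementation, and Sect. 7 concludes.

## 2 Preliminaries

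In this section, we write the DR method as a nonexpansive iteration and prepare the facts needed about the path (4) and about interpolation.

Give $E=S^n\times R^m$ the product of the Frobenius and Euclidean inner products, with norm $\|\cdot\|$. Fix $\alpha>0$ and $0<\gamma\le2$. The linear map

$$Q(X,y):=(X-\alpha\mathcal A^*(y),\ y+\alpha\mathcal A(X))$$

is the identity plus a skew-adjoint map, so it is invertible. For $z=Q(X,y)$, put

$$R:=X-[X-\alpha(C-\mathcal A^*(y))]_+,\qquad s:=\alpha(\mathcal A(X)-b),$$

$$G(z):=(R,s),\qquad T(z):=z-\gamma G(z).$$

Then $\|G(z)\|^2=\alpha^2f(X,y,\alpha)$, and the DR method [1, (27)] is $z^{k+1}=T(z^k)$.

The projection $P=[V]_+$ is characterized by $P\succeq0$, $P-V\succeq0$ and $\langle P,P-V\rangle=0$. Hence $G$ and $T$ are semialgebraic, that is, their graphs are finite unions of sets described by finitely many polynomial equations and inequalities. The same characterization gives

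$$\bar X:=X-R\succeq0,\qquad S:=C-\mathcal A^*(y)-R/\alpha\succeq0,\qquad\langle\bar X,S\rangle=0.\tag{5}$$

The first lemma is a form of [1, Lemma 5].

**Lemma 1** *For all $z,z'\in E$,*

$$\langle G(z)-G(z'),\,z-z'\rangle\ge\|G(z)-G(z')\|^2.$$

*In particular, $G$ and $T$ are nonexpansive.*

*Proof* Let $\Delta$ denote the difference of a quantity at the two points. By (5),

$$0\le-\alpha\langle\Delta\bar X,\Delta S\rangle=\langle\Delta X-\Delta R,\ \Delta R+\alpha\mathcal A^*(\Delta y)\rangle.$$

Since $\Delta s=\alpha\mathcal A(\Delta X)$, the right-hand side equals $\langle\Delta G,\Delta z\rangle-\|\Delta G\|^2$. It follows that $\|\Delta G\|\le\|\Delta z\|$ and $\|\Delta T\|^2\le\|\Delta z\|^2-\gamma(2-\gamma)\|\Delta G\|^2$. □

Fix $z^0\in E$. For $0<t\le1$, the map $T_t(u):=tz^0+(1-t)T(u)$ is a contraction with factor $1-t$. Its unique fixed point is the point $z(t)$ in (4). Set

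$$\psi(t):=t\,(z(t)-z^0),\qquad D:=\|z^0-T(z^0)\|.$$

**Lemma 2** *For $u\in E$ and $0<t\le1$,*

$$t\|u-z(t)\|\le\|u-T_t(u)\|\le2\|u-z(t)\|,\qquad\|\psi(t)\|\le D.$$

*Proof* Write $u-T_t(u)=(u-z(t))-(T_t(u)-T_t(z(t)))$ and use the contraction property. The last assertion follows from the first inequality with $u=z^0$. □

We use the following form of Puiseux's theorem (see, e.g., [20]). If $\chi:(0,1]\to R$ is bounded and semialgebraic, then there is an integer $q_0\ge1$ such that, for all small $t>0$, $\chi(t)$ is the sum of a convergent power series in $t^{1/q_0}$.

**Lemma 3** *There are an integer $q_0\ge1$, numbers $0<\rho<1$ and $K>0$, and a function $\Psi$ with values in the complexification of $E$, such that*

(a) *$\Psi$ is holomorphic near the disc $|\tau|\le\rho^{1/q_0}$, and $\|\Psi\|\le K$ on that disc;*

(b) *$\psi(t)=\Psi(t^{1/q_0})$ for $0<t\le\rho$.*

*Moreover, if a linear function of $z(t)$ stays bounded as $t\downarrow0$, then it converges with error $O(t^{1/q_0})$.*

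*Proof* The graph of the path is $\{(t,z):0<t\le1,\ z=T_t(z)\}$, which is semialgebraic. Thus $\psi$ is semialgebraic, and it is bounded by Lemma 2. Apply Puiseux's theorem to each coordinate and take a common denominator $q_0$.

With $\tau=t^{1/q_0}$ we have $z(t)=z^0+\Psi(\tau)/\tau^{q_0}$, so any linear function of $z(t)$ is meromorphic in $\tau$ at zero. If it is bounded for small $\tau>0$, it has no pole there. This gives the last assertion. □

The last lemma bounds the error of extrapolation and its sensitivity to errors in the samples.

**Lemma 4** *Let $q,\ell\ge1$ be integers and let $0\le\hat\xi<1$. For $i=0,\dots,\ell$, define*

$$\xi_i:=1+\frac{i}{q\ell},\qquad\lambda_i:=\prod_{j\ne i}\frac{\hat\xi-\xi_j}{\xi_i-\xi_j}.\tag{6}$$

*Then $\sum_i|\lambda_i|\le(11q)^\ell$. If $F$ is a vector-valued function, holomorphic near the disc $|\xi|\le10$ and bounded in norm by $K$ on it, then*

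$$\Big\|F(\hat\xi)-\sum_{i=0}^\ell\lambda_iF(\xi_i)\Big\|\le K4^{-\ell}.$$

*Proof* We have $|\hat\xi-\xi_j|\le2$ and $\prod_{j\ne i}|\xi_i-\xi_j|=i!\,(\ell-i)!\,(q\ell)^{-\ell}$. Therefore

$$\sum_i|\lambda_i|\le\frac{(2q\ell)^\ell}{\ell!}\sum_i\binom\ell i=\frac{(4q\ell)^\ell}{\ell!}\le(4eq)^\ell\le(11q)^\ell.$$

The residue theorem gives Hermite's formula

$$F(\hat\xi)-\sum_i\lambda_iF(\xi_i)=\frac1{2\pi\mathrm i}\oint_{|\xi|=10}\frac{F(\xi)}{\xi-\hat\xi}\prod_{j=0}^\ell\frac{\hat\xi-\xi_j}{\xi-\xi_j}\,d\xi.$$

On the circle, $|\xi-\hat\xi|\ge9$ and $|\xi-\xi_j|\ge8$. So the right-hand side has norm at most $\frac{10}9K4^{-\ell-1}\le K4^{-\ell}$. □

## 3 Method

We now state the extrapolated DR method, called *Method E* below.

**Step 0.** Choose $(X^0,y^0)\in E$, $\alpha>0$ and $0<\gamma\le2$. Set $z^0:=Q(X^0,y^0)$ and initialize the *record* $(\bar z,\theta):=(z^0,1)$. Carry out Steps 1–4 for each pair $(r,q)$ of positive integers with $5^q\le2^r$, in lexicographic order.

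**Step 1.** Set

$$\ell:=\lfloor2^r/5^q\rfloor,\qquad h:=20^{-q},\qquad L:=\lceil h^{-1}\ell\ln(44q)\rceil,\qquad\hat\xi:=2^{-\ell/(2q)}.$$

Take $\xi_i,\lambda_i$ from (6), and put $t_i:=h\xi_i^q$ and $\hat t:=h\hat\xi^{\,q}=h2^{-\ell/2}$.

**Step 2.** For each $i=0,\dots,\ell$, start from $u=z^0$ and perform $L$ times the anchored DR step

$$u\leftarrow t_iz^0+(1-t_i)T(u).$$

Call the result $u_i$.

**Step 3.** Form

$$\hat z:=z^0+\sum_{i=0}^\ell\frac{\lambda_it_i}{\hat t}\,(u_i-z^0).\tag{7}$$

**Step 4.** Test whether

$$\|\hat z-T_{\hat t}(\hat z)\|\le\hat t^{\,2}.\tag{8}$$

If (8) holds and $\hat t<\theta$, replace the record by $(\hat z,\hat t)$.

Note that $h\le t_i\le eh<1$. We call one pass through Steps 1–4 a *trial*. The trials with the same $r$ form *round $r$*.

An *iteration* means one evaluation of $T$, so every inner step of every trial is counted. We write $(z^k,\theta_k)$ for the record after $k$ iterations. The output at that time is $(X^k,y^k):=Q^{-1}(z^k)$.

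The method does not use $q_0$, $\rho$ or $K$. Each point at which it evaluates $T$ is a linear combination of $z^0$ and earlier values of $T$, with coefficients that are the same for all SDPs of all sizes. The test (8) only decides which point is reported.

## 4 Convergence properties

In this section, we first show that the record moves rapidly along the path (4), and then deduce the rates for the SDP. The hypothesis of [1] is the following. We use it only where it is named.

**Assumption 1** There is a KKT pair, that is, a feasible $X^*$ for (1) and a feasible $y^*$ for (2) with $\langle C,X^*\rangle=b^Ty^*$.

This is equivalent to the existence of a zero of $G$.

With $q_0,\rho,K$ as in Lemma 3, call $q$ *admissible* if $q_0$ divides $q$ and $2^{-q}\le\rho$. There is an admissible $q\le q_0+\log_2(1/\rho)$. Put

$$\ell_0(q):=26q+2\log_2\big(2(K+D+1)\big).$$

**Lemma 5** *In every trial with admissible $q$,*

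$$\hat t\,\|\hat z-z(\hat t)\|\le(K+D)4^{-\ell}.\tag{9}$$

*If also $\ell\ge\ell_0(q)$, then (8) holds.*

*Proof* Define $F(\xi):=\Psi(h^{1/q_0}\xi^{q/q_0})$. The exponent $q/q_0$ is an integer, and $|\xi|\le10$ implies $h|\xi|^q\le2^{-q}\le\rho$. So $F$ satisfies the hypotheses of Lemma 4. Since $F(\xi_i)=\psi(t_i)$ and $F(\hat\xi)=\psi(\hat t)$, we obtain

$$\Big\|\psi(\hat t)-\sum_i\lambda_i\psi(t_i)\Big\|\le K4^{-\ell}.\tag{10}$$

By the contraction property, Lemma 2 and the choice of $L$,

$$\|t_i(u_i-z^0)-\psi(t_i)\|=t_i\|u_i-z(t_i)\|\le(1-t_i)^L\|\psi(t_i)\|\le De^{-hL}\le D(44q)^{-\ell}.\tag{11}$$

By (7),

$$\hat t\,(\hat z-z(\hat t))=\sum_i\lambda_i\big(t_i(u_i-z^0)-\psi(t_i)\big)+\Big(\sum_i\lambda_i\psi(t_i)-\psi(\hat t)\Big).$$

The first sum has norm at most $(11q)^\ell D(44q)^{-\ell}=D4^{-\ell}$. Together with (10), this proves (9).

Lemma 2 now gives $\|\hat z-T_{\hat t}(\hat z)\|\le2(K+D)4^{-\ell}/\hat t$. Hence (8) holds as soon as

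$$2(K+D)\le4^\ell\,\hat t^{\,3}=20^{-3q}\,2^{\ell/2}.$$

This is true for $\ell\ge\ell_0(q)$, because $20^3<2^{13}$. □

**Theorem 1** *For every SDP and every starting point, Method E satisfies*

$$\|z^k-z(\theta_k)\|\le\theta_k\qquad\text{for all }k\ge0.\tag{12}$$

*If $q$ is admissible and $\sqrt k\ge32\cdot5^q(\ell_0(q)+1)$, then*

$$\theta_k\le2^{-\sqrt k/(64\cdot5^q)}.\tag{13}$$

*Proof* The initial record satisfies (12), because $z(1)=z^0$. Every later record has passed the test (8), so it satisfies (12) by Lemma 2. This holds whether or not its trial was admissible.

Next we count iterations. A trial $(r,j)$ has $L\le2\ell\,20^j\ln(44j)$ and $\ell^2\le4^r25^{-j}$. Since $\ln(44j)\le j+3$, the number of its iterations is

$$(\ell+1)L+1\le5\ell^2\,20^j\ln(44j)\le5\cdot4^r(4/5)^j(j+3).$$

As $\sum_{j\ge1}(4/5)^j(j+3)=32$, round $r$ takes at most $160\cdot4^r$ iterations. All rounds up to $r$ therefore take at most $256\cdot4^r$ iterations.

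Given $k$ as in the statement, let $r$ be the largest integer with $2^r\le\sqrt k/16$. Round $r$ is complete after $k$ iterations, and $2^r>\sqrt k/32\ge5^q$. Thus this round contains the trial $(r,q)$, for which

$$\ell>\frac{\sqrt k}{32\cdot5^q}-1\ge\ell_0(q).$$

By Lemma 5, this trial passes the test. Since $\theta$ never increases,

$$\theta_k\le h2^{-\ell/2}\le\sqrt2\,h\,2^{-\sqrt k/(64\cdot5^q)},$$

and (13) follows from $h\le1/20$. □

It remains to identify where the path leads. The limits in parts (a) and (b) of the next lemma are classical, and (b) goes back to Browder [13]. We include proofs because we need the rates. Write $(X(t),y(t)):=Q^{-1}(z(t))$ and $g(t):=G(z(t))$.

**Lemma 6** *The following statements hold as $t\downarrow0$.*

(a) *$g(t)=g_0+O(t^{1/q_0})$, where $\|g_0\|=\inf_E\|G\|$.*

(b) *Under Assumption 1, $z(t)=z^*+O(t^{1/q_0})$, where $z^*$ is a zero of $G$ nearest to $z^0$.*

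(c) *If (1) and (2) are feasible, then $g_0=0$. Moreover, $\langle C,X(t)\rangle$ and $b^Ty(t)$ converge, with error $O(t^{1/q_0})$, to limits in $[d^*,p^*]$.*

*Proof* For $t<1$, put $\kappa:=t/(\gamma(1-t))$. Equation (4) reads

$$g(t)=\kappa\,(z^0-z(t))=-\frac{\psi(t)}{\gamma(1-t)}.\tag{14}$$

(a) The expansion follows from (14) and Lemma 3. For any $u\in E$, Lemma 1 gives $\langle g(t)-G(u),z(t)-u\rangle\ge0$. Multiplying by $\kappa$ and using (14), we get

$$\langle g(t)-G(u),\ \kappa(z^0-u)-g(t)\rangle\ge0.$$

In the limit, $\|g_0\|^2\le\langle g_0,G(u)\rangle$, so $\|g_0\|\le\|G(u)\|$. Since $g_0$ is a limit of values of $G$, its norm equals the infimum.

(b) If $G(u)=0$, then Lemma 1 and (14) give $\langle z^0-z(t),z(t)-u\rangle\ge0$. Hence $\|z(t)-z^0\|\le\|u-z^0\|$. The path is thus bounded, and by Lemma 3 it converges at the stated rate to some $z^*$. By (14), $G(z^*)=0$. Also $\|z^*-z^0\|\le\|u-z^0\|$ for every zero $u$.

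(c) Let $X'$ and $y'$ be feasible for (1) and (2), and put $S':=C-\mathcal A^*(y')$. At any $z=Q(X,y)$, (5) gives $\langle S,X'\rangle\ge0$ and $\langle S',\bar X\rangle\ge0$. These inequalities read

$$b^Ty\le\langle C,X'\rangle-\langle R,X'\rangle/\alpha,\qquad\langle C,X\rangle\ge b^Ty'+s^Ty'/\alpha+\langle R,S'\rangle.\tag{15}$$

Expanding $\langle\bar X,\alpha S\rangle=0$ gives the identity

$$\alpha\big(\langle C,X\rangle-b^Ty\big)=\langle G(z),\ z+\alpha(C,-b)\rangle-\|G(z)\|^2.$$

Insert $z=z(t)=z^0-g(t)/\kappa$. Since $g(t)$ is bounded by (a),

$$\|g(t)\|^2/\kappa=\alpha\big(b^Ty(t)-\langle C,X(t)\rangle\big)+O(\|g(t)\|).\tag{16}$$

By (15), the right-hand side is bounded above. As $\kappa\to0$, we conclude that $g_0=0$.

Now (15), applied to all feasible $X'$ and $y'$, gives

$$\limsup_{t\downarrow0}b^Ty(t)\le p^*,\qquad\liminf_{t\downarrow0}\langle C,X(t)\rangle\ge d^*.$$

By (16), $\langle C,X(t)\rangle\le b^Ty(t)+o(1)$. Both objective values are therefore bounded, with all cluster points in $[d^*,p^*]$. They are linear functions of $z(t)$, so Lemma 3 completes the proof. □

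We can now prove the main result. Let $f_{\inf}:=\inf_{X,y}f(X,y,\alpha)$.

**Theorem 2** *Fix an SDP, a starting point, $\alpha>0$ and $0<\gamma\le2$. There is $c>0$, depending on these data, such that the output of Method E has the following properties as $k\to\infty$.*

(a) *With no assumption on the SDP,*

$$0\le f(X^k,y^k,\alpha)-f_{\inf}=O(e^{-c\sqrt k}).$$

(b) *Under Assumption 1, there is a KKT pair $(X^*,y^*)$ such that*

$$\|X^k-X^*\|_F+\|y^k-y^*\|=O(e^{-c\sqrt k}),\qquad f(X^k,y^k,\alpha)=O(e^{-2c\sqrt k}).$$

(c) *If (1) and (2) are feasible, then $f_{\inf}=0$. If in addition $p^*=d^*$, whether or not these values are attained, then*

$$|\langle C,X^k\rangle-p^*|+|b^Ty^k-p^*|=O(e^{-c\sqrt k}).$$

*In particular, if (1) and (2) are feasible, the criterion $f\le\epsilon$ is met after $O(\log^2(1/\epsilon))$ iterations.*

*Proof* Take an admissible $q$ and set $c:=(\ln2)/(64\,q_0\,5^q)$. By Theorem 1,

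$$\|z^k-z(\theta_k)\|\le\theta_k\le\theta_k^{1/q_0}\le e^{-c\sqrt k}$$

for all large $k$. Since $G$ is nonexpansive, Lemma 6(a) gives $G(z^k)=g_0+O(e^{-c\sqrt k})$. Part (a) follows from $\alpha^2f=\|G\|^2$.

Under Assumption 1, Lemma 6(b) gives $\|z^k-z^*\|=O(e^{-c\sqrt k})$. Put $(X^*,y^*):=Q^{-1}(z^*)$ and use $\|G(z^k)\|\le\|z^k-z^*\|$ to obtain (b).

The objective values are linear in $z$, so their values at $z^k$ and at $z(\theta_k)$ differ by $O(\theta_k)$. Hence (c) follows from Lemma 6(c). The last assertion follows from (a) and (c). □

The complexity statement in [1] is phrased with $f(X,y,1)$. By [1, Lemma 4], $f(X,y,1)\le\max\{1,\alpha^2\}f(X,y,\alpha)$, so our complexity bound holds for that criterion as well.

Theorem 1 and Lemma 6(a), (b) use only that $T$ is semialgebraic and nonexpansive, the latter implying that $G=(I-T)/\gamma$ is monotone. Method E therefore converges at the rate $O(e^{-c\sqrt k})$ for every semialgebraic nonexpansive self-map of a Euclidean space that has a fixed point.

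## 5 Relations to existing methods

In this section, we show that a sharper analysis of the DR method, or of its usual averaged and anchored versions, cannot yield Theorem 2. We then compare our bound with other complexity results.

Call $\{z^k\}$ an *averaging sequence* if

$$z^{k+1}\in\operatorname{conv}\{z^i,\ T(z^i):0\le i\le k\}\qquad\text{for all }k.\tag{17}$$

The weights may be chosen adaptively. This class contains the DR method, its ergodic averages, Halpern's scheme with any anchoring weights, and all restarted versions of these. In Method E, only the extrapolation (7) falls outside it.

Consider the following SDP in $S^3$:

$$\text{Minimize }X_{33}\quad\text{subject to}\quad X_{11}=1,\quad X_{22}-2X_{13}=0,\quad X\succeq0.\tag{18}$$

With $E_{ij}$ denoting the matrix units, $(X^*,y^*)=(E_{11},0)$ is a KKT pair. Put $z^*:=Q(X^*,y^*)$.

**Theorem 3** *Consider (18) with $\alpha>0$ and $0<\gamma<2$. There is a nonempty open set of starting points such that every averaging sequence $z^k=Q(X^k,y^k)$ starting in it satisfies*

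$$\|z^k-z^*\|\ge\frac{c_1}{k+1},\qquad f(X^k,y^k,\alpha)\ge\frac{c_2}{(k+1)^8}\qquad\text{for all }k.$$

*Here $c_1,c_2>0$ depend only on $\alpha$, $\gamma$ and the starting point.*

*Proof* We first show that, on bounded sets,

$$\|z-z^*\|=O(\|G(z)\|^{1/4}).\tag{19}$$

Put $\delta:=\|G(z)\|$. From (5),

$$\bar X_{33}=y_1+O(\delta),\qquad S_{11}=-y_1+O(\delta),\qquad S_{13}=y_2+O(\delta).$$

As $\bar X_{33}$ and $S_{11}$ are nonnegative, both are $O(\delta)$, and so is $y_1$. The $2\times2$ principal minors of $\bar X$ and $S$ then show that $\bar X_{13}$, $\bar X_{23}$ and $y_2$ are $O(\delta^{1/2})$. Since $\mathcal A(\bar X)=b+O(\delta)$, we get $\bar X_{11}=1+O(\delta)$ and $\bar X_{22}=O(\delta^{1/2})$. Hence $\bar X_{12}=O(\delta^{1/4})$, which proves (19).

Next we expand $G$ at $z^*$. The matrix projected there is $V^*=\operatorname{diag}(1,0,-\alpha)$. The projection is strongly semismooth [21], so $[V^*+W]_+=[V^*]_++\Pi(W)+O(\|W\|_F^2)$, where $\Pi$ is its directional derivative at $V^*$. The formula for this derivative in [21] gives

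$$\Pi(W)=\begin{pmatrix}W_{11}&W_{12}&W_{13}/(1+\alpha)\\W_{12}&\max\{W_{22},0\}&0\\W_{13}/(1+\alpha)&0&0\end{pmatrix}.$$

Thus, for $w=Q(U,\eta)$,

$$G(z^*+w)=H(w)+O(\|w\|^2),\qquad H(w):=\big(U-\Pi(U+\alpha\mathcal A^*(\eta)),\ \alpha\mathcal A(U)\big),\tag{20}$$

where $\mathcal A^*(\eta)=\eta_1E_{11}+\eta_2(E_{22}-E_{13}-E_{31})$. The map $H$ is continuous and positively homogeneous. Passing to the limit in Lemma 1 gives $\langle H(w),w\rangle\ge\|H(w)\|^2$.

Let $d:=((E_{12}+E_{21})/\sqrt2,\,0)$, so that $Q(d)=d$. The formula for $H$ shows that

$$H(w+td)=H(w)\quad(t\in R),\qquad\langle H(w),d\rangle=0.\tag{21}$$

We claim that $H$ vanishes only on multiples of $d$. If $H(w)=0$, then

$$U_{11}=U_{23}=U_{33}=\eta_1=0,\qquad U_{22}=2U_{13}=-2\eta_2,\qquad U_{22}=\max\{U_{22}+\alpha\eta_2,\,0\}.$$

If $U_{22}>0$, the last equation forces $\eta_2=0$ and hence $U_{22}=0$, a contradiction. So $U_{22}=U_{13}=\eta_2=0$, as claimed.

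By compactness, $\|H(w)\|/\|w\|$ is bounded away from zero on $d^\perp\setminus\{0\}$. Since $\|w-\gamma H(w)\|^2\le\|w\|^2-\gamma(2-\gamma)\|H(w)\|^2$, there is $a\in(0,1)$ such that

$$\|w-\gamma H(w)\|\le(1-a)\|w\|\qquad\text{for all }w\perp d.\tag{22}$$

Write $z-z^*=ud+v$ with $u\in R$ and $v\perp d$, and define the concave function $\phi(z):=u-\|v\|$. By (20)–(22), there is $B>0$ such that, near $z^*$,

$$\phi(T(z))\ge\phi(z)+a\|v\|-B(u^2+\|v\|^2)\ge\phi(z)-2B\phi(z)^2+\|v\|\,(a-3B\|v\|).$$

Choose an open ball $\mathcal B$ centered at $z^*$ on which this holds, of radius at most $\min\{a/(3B),1/(4B)\}$. On $\mathcal B$ we have $\phi\le1/(4B)$ and

$$\phi(T(z))\ge\phi(z)-2B\phi(z)^2.\tag{23}$$

Take any $z^0\in\mathcal B$ with $\phi(z^0)>0$. These points form a nonempty open set. Since $\mathcal B$ is convex and invariant under $T$, an averaging sequence starting at $z^0$ stays in $\mathcal B$.

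Put $\phi_k:=\min_{i\le k}\phi(z^i)$. The function $x\mapsto x-2Bx^2$ is increasing for $x\le1/(4B)$. Hence (17), (23) and the concavity of $\phi$ give $\phi_{k+1}\ge\phi_k(1-2B\phi_k)$. By induction $\phi_k>0$, and $2B\phi_k\le1/2$ yields

$$1/\phi_{k+1}\le1/\phi_k+4B.$$

Thus $\|z^k-z^*\|\ge\phi_k\ge(1/\phi_0+4Bk)^{-1}$. The bound on $f$ follows from (19). □

We do not claim that the exponents in Theorem 3 are sharp. They show that, on (18) and from these starting points, every averaging sequence needs $\Omega(\epsilon^{-1/8})$ iterations, whereas Method E needs $O(\log^2(1/\epsilon))$.

Halpern's scheme is minimax optimal in the oracle models of [9,22]. This does not conflict with Theorem 2, because the hard instances there vary with the number of iterations. Our result, like the $o(1/k)$ estimate in [1], concerns a fixed instance.

Logarithmic dependence on $\epsilon$ is available from methods of other kinds. Interior-point methods solve a new Newton system at each step. Ding and Yang [23] obtain global linear convergence results for a log-det variant of the primal–dual hybrid gradient method. Ellipsoid methods for fixed points [24] need only $O(\log(1/\epsilon))$ evaluations of $T$ in fixed dimension, but update a dense matrix of order $\dim E$. Recursive cutting-plane methods [25] reduce this storage to linear size, at the price of a power of $\log(1/\epsilon)$ that grows with $\dim E$. Method E keeps the DR step and linear storage, and its exponent is 2 in every dimension.

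## 6 Remarks on implementation

### 6.1 Work and storage

Evaluating $T$ takes one projection and one application of $Q^{-1}$. The latter is a solve with $I+\alpha^2\mathcal A\mathcal A^*$, so a single Cholesky factorization serves the whole run. The sum (7) can be accumulated as the $u_i$ are produced. Besides the workspace of a DR step, one stores only $z^0$, the current $u$, the partial sum and the record. The evaluation in Step 4 also supplies the value of $f$ for the stopping criterion.

### 6.2 Inexact evaluations

Suppose that each evaluation of $T$ in a trial has error at most $\nu:=\min\{(44q)^{-\ell},\hat t^{\,2}/2\}$. The accumulated error in $u_i$ is then at most $\nu/t_i$. Hence the final bound in (11), and also (9), hold with $D+1$ in place of $D$.

Consequently, an admissible trial passes the computed test when $\ell\ge\ell_0(q)+2$. Any point that passes it satisfies $\|\hat z-z(\hat t)\|\le3\hat t/2$. The proof of Theorem 2 therefore still applies, and $O(\ell\log(44q)+q)$ correct digits per evaluation suffice.

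### 6.3 Size of the constants

The constant $c$ in Theorem 2 deteriorates exponentially with $q_0$ and polynomially with $1/\rho$, so it can be very small. The parameters in Step 1 were chosen to keep the proofs short. We have not run numerical experiments and make no claim about speed at moderate accuracy.

## 7 Conclusions

Anchoring and extrapolation lower the iteration complexity of DR splitting from $o(1/\epsilon)$ to $O(\log^2(1/\epsilon))$ on each fixed SDP with a KKT pair. The same bound holds for the distance to a solution. For the residual, primal and dual feasibility is enough. Convex combinations of DR steps with a fixed relaxation parameter below 2 cannot achieve this.

We do not know whether a method with fixed coefficients can lower the exponent 2. It would also be useful to bound $q_0$ and $\rho$ for structured classes of SDPs.

## References

1. Dong, Y.: Douglas–Rachford splitting method for semidefinite programming. J. Appl. Math. Comput. **51**, 569–591 (2016)
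2. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
3. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering. Springer (2016)
4. Borwein, J.M., Li, G., Tam, M.K.: Convergence rate analysis for averaged fixed point iterations in common fixed point problems. SIAM J. Optim. **27**, 1–33 (2017)
5. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
6. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
7. Boţ, R.I., Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. **61**, 2813–2843 (2023)
8. Sun, D., Yuan, Y., Zhang, G., Zhao, X.: Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618 (2024)
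9. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning (2022)
10. Kang, S., Jiang, X., Yang, H.: Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. arXiv:2503.20142 (2025)
11. Ding, L., Lu, H., Yang, J.: On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054 (2026)
12. Kang, S., Yang, H.: Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103 (2026)
13. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82–90 (1967)
14. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley (1968)
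15. Bach, F.: On the effectiveness of Richardson extrapolation in data science. SIAM J. Math. Data Sci. **3**, 1251–1277 (2021)
16. Morgan, A.P., Sommese, A.J., Wampler, C.W.: A power series method for computing singular solutions to nonlinear analytic systems. Numer. Math. **63**, 391–409 (1992)
17. Hauenstein, J.D., Liddell, A.C., McPherson, S., Zhang, Y.: Numerical algebraic geometry and semidefinite programming. Results Appl. Math. **11** (2021)
18. Basu, S., Mohammad-Nezhad, A.: On the complexity of analyticity in semi-definite optimization. Adv. Appl. Math. **156** (2024)
19. Bewley, T., Kohlberg, E.: The asymptotic theory of stochastic games. Math. Oper. Res. **1**, 197–208 (1976)
20. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
21. Sun, D., Sun, J.: Semismooth matrix-valued functions. Math. Oper. Res. **27**, 150–169 (2002)
22. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
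23. Ding, L., Yang, J.: A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638 (2026)
24. Huang, Z., Khachiyan, L., Sikorski, K.: Approximating fixed points of weakly contracting mappings. J. Complex. **15**, 200–213 (1999)
25. Blanchard, M., Zhang, J., Jaillet, P.: Memory-constrained algorithms for convex optimization. In: Advances in Neural Information Processing Systems 36 (2023)
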